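\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\DX}{D_{\mathcal X}}
\newcommand{\VS}{\mathrm{VS}}
\newcommand{\Lev}{\mathrm{Lev}}
\newcommand{\wh}{\widehat w}

\title{A short proof of the loss bound\\ for unbiased random design regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random design linear regression, least squares on an i.i.d.\ sample is
usually biased. Derezi\'nski, Warmuth and Hsu proved that $d$
volume-rescaled points together with $O(d\log d+d/\epsilon)$ leverage score
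samples give a weighted least squares estimator that is unbiased and has
expected loss within a factor $1+\epsilon$ of the optimum, whatever the
responses. We give a short, elementary proof of this theorem. It rests on one
identity: for this design, the least squares solution on $k$ examples is a
conditional expectation of a stochastic gradient step, of any step size, taken
from the solution on $k-1$ examples. Unbiasedness follows by taking means, and
the loss bound follows from Jensen's inequality. No matrix concentration is
needed. The proof shows that $d+d\ln(d/\epsilon)+d/\epsilon$ examples suffice,
and for this estimator that number is optimal up to a factor of two.
\end{abstract}

\section{Introduction}

Let $D$ be a distribution of examples $(x,y)\in\R^d\times\R$, with input
marginal $\DX$. We assume only that $x$ and $y$ have finite second moments and
that $\Sigma=\E[xx^\top]$ is invertible. The square loss, its minimizer and its
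minimum are
\[
  L(w)=\E\big[(x^\top w-y)^2\big],\qquad w^*=\Sigma^{-1}\E[yx],\qquad L^*=L(w^*).
\]
We may draw $k$ input points from any joint distribution built from $\DX$. Each
point then receives an independent response from the conditional distribution
of $y$ given $x$. From these examples we want an estimator $\wh$ with two
properties:
\begin{enumerate}
\item it is unbiased, $\E[\wh]=w^*$;
\item its expected loss satisfies $\E[L(\wh)]\le(1+\epsilon)L^*$.
\end{enumerate}
The main theorem of \citet[Theorem~3.1]{DWH22} achieves both with
$k=O(d\log d+d/\epsilon)$. The first $d$ points are drawn in proportion to the
squared volume they span, the others are drawn independently in proportion to
their leverage scores, and $\wh$ is the least squares solution weighted by
inverse leverage scores.

The original proof of the loss bound splits into two cases, according to
whether a matrix Chernoff bound for the sample covariance succeeds. The first
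case uses the pairwise marginals of a determinantal point process. The second
uses a formula for the expected inverse of the sample covariance, and a further
lemma that decorrelates the trace of this inverse from the residuals. Our proof
uses none of these tools and has no case split.

The idea is already visible for $d=1$. Take $k\ge2$ examples with $x_i\ne0$.
Without the $i$th example, the least squares solution is
$w_i=\sum_{j\ne i}x_jy_j/c_i$, where $c_i=\sum_{j\ne i}x_j^2$. A gradient step
on the omitted example moves $w_i$ in the direction $g_i=(y_i-x_iw_i)x_i$. By
antisymmetry,
\[
  \sum_ic_ig_i=\sum_{i\ne j}\big(x_j^2\,x_iy_i-x_i^2\,x_jy_j\big)=0,
  \qquad\text{so}\qquad
  \frac{\sum_ic_i(w_i+\eta g_i)}{\sum_ic_i}=\frac{\sum_jx_jy_j}{\sum_jx_j^2}
\]
for every step size $\eta$. Thus the full least squares solution is a weighted
average of gradient steps. Under volume-rescaled sampling, the weights are
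exactly the probabilities that each example was the last to be drawn. Since
averaging cannot increase a convex loss, refitting by least squares is at least
as good in expectation as a gradient step with the best step size.

\subsection{Our contributions}

\paragraph{Contribution 1: \textit{Least squares as an averaged gradient step}}
We prove the identity above in every dimension (Theorem~\ref{t:step}), using
Bayes' rule and the normal equations.

\paragraph{Contribution 2: \textit{A short proof of the loss bound}}
One induction on the sample size then gives both properties, for the design and
the estimator of \citet{DWH22} and under their assumptions
(Theorem~\ref{t:loss}). The sample size is explicit, and the same proof covers
approximate leverage scores (Corollary~\ref{c:approx}). Two small examples show
that the analysis loses at most a factor of two (Theorem~\ref{t:lower}).

\subsection{Related work}

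For finite datasets, \citet{DW18} showed that volume sampling makes least
squares unbiased, and that $d$ examples give expected loss at most $(d+1)L^*$.
Their reverse iterative sampling deletes one row at a time, with the
probabilities that appear in our proof, and the case $\eta=0$ of
Theorem~\ref{t:step} is essentially their unbiasedness argument. Leverage
scores were added by \citet{DWH18}, who obtained a loss bound with constant
probability. The bound in expectation for general distributions is due to
\citet{DWH22}, and related bounds for experimental design to \citet{DCMW19}.
\citet{NM23} treat more general sampling weights, again through concentration
of the sample covariance. From \citet{DWH22} we keep the rescaling to constant
leverage and the use of Cramer's rule at size $d$. Our shuffling argument is a
form of their Theorem~2.4. We prove each of these steps below.

A stochastic gradient step on a row sampled by its squared norm is a relaxed
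step of the randomized Kaczmarz method \citep{SV09}. The closest work to ours
is that of \citet[Appendix~C]{EGW24}. They start preconditioned Kaczmarz
iterations from a volume-sampled solution, and show on finite datasets that the
tail average of the iterates has a $(1+\epsilon)$ loss bound after
$d+d\log(2d/\epsilon)+(4d-2)/\epsilon$ responses. The use of the volume sample
as a starting point for such iterations is theirs. The optimized step size and
scalar recursion in Section~\ref{s:loss} appear for Kaczmarz iterates in
\citet{MM23}, with independent noise, and in \citet{W26}, with arbitrary
residuals. These three papers bound the error of iterative estimators, which
differ from the least squares solution on the sample. Theorem~\ref{t:step} with
$\eta\ne0$ carries the one-step analysis over to that solution, and to our
knowledge it is new.

\subsection*{Outline}
Section~\ref{s:vol} gives the base case and the inductive step, and
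Section~\ref{s:loss} combines them to prove the theorem. Section~\ref{s:lower}
contains the lower bounds, which the proof does not use.
Section~\ref{s:conclusion} concludes.

\section{Volume-rescaled sampling}\label{s:vol}

In this section we study unweighted least squares on a volume-rescaled sample
of size $d$ followed by i.i.d.\ examples.

\medskip\noindent\textbf{Notation.}
A sample of $k$ examples is written $(X,Y)$, where $X\in\R^{k\times d}$ has
rows $x_i^\top$ and $Y\in\R^k$ has entries $y_i$. The subscript $S$ keeps the
rows indexed by $S$, the subscript $-i$ deletes row $i$, and
$[d]=\{1,\dots,d\}$. We use the Cauchy--Binet formula
$\det(X^\top X)=\sum_{|S|=d}\det(X_S)^2$, and the identity
$\det(G-xx^\top)=\det(G)(1-x^\top G^{-1}x)$ for invertible $G$.

\begin{definition}
Volume-rescaled sampling $\VS^d$ is the distribution of $d$ points whose
density with respect to $\DX^d$ is proportional to $\det(X)^2$. For $k\ge d$,
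let $P_D^k$ be the distribution of $k$ examples whose density with respect to
$D^k$ is proportional to $\det(X_{[d]})^2$.
\end{definition}

Thus $(\bar X,\bar Y)\sim P_D^k$ consists of a draw from $\VS^d$ with its
responses, followed by $k-d$ independent examples from $D$. For $d\le j\le k$
its first $j$ examples have distribution $P_D^j$, and we write $u_j$ for their
least squares solution. This solution is unique because $\bar X_{[d]}$ is
almost surely invertible. The normalizing constant of both densities is
$d!\det\Sigma$, by the following classical identity.

\begin{lemma}[\citealp{A86}]\label{l:det}
Let $A,B\in\R^{d\times d}$ have rows $a_i^\top,b_i^\top$, where the pairs
$(a_i,b_i)$ are i.i.d.\ with finite second moments, and let
$M=\E[a_1b_1^\top]$. Then $\E[\det A\det B]=d!\det M$.
\end{lemma}

\begin{proof}
Expanding $\det A$ over permutations $\sigma$ gives
$\det A\det B=\sum_\sigma\operatorname{sgn}(\sigma)
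\det\big[A_{i\sigma(i)}B_{ij}\big]_{i,j}$.
Each matrix on the right has independent rows, so its expected determinant is
$\det[M_{\sigma(i)j}]_{i,j}=\operatorname{sgn}(\sigma)\det M$.
\end{proof}

\subsection{Samples of size $d$}

The base case of our induction is the bound of \citet{DW18}, stated for
distributions.

\begin{lemma}\label{l:base}
If $\E[xx^\top]=I$ and $\E[yx]=0$, then $\E[u_d]=0$ and
$\E\|u_d\|^2\le d\,\E[y^2]$.
\end{lemma}

\begin{proof}
Let $(X,Y)\sim D^d$, and let $X^{(j)}$ be $X$ with column $j$ replaced by $Y$.
By Cramer's rule, $(X^{-1}Y)_j=\det X^{(j)}/\det X$ when $\det X\ne0$.
Integrating against the density $\det(X)^2/d!$ and applying Lemma~\ref{l:det},
we get
\[
  \E\big[(u_d)_j^2\big]\le\frac{\E\big[(\det X^{(j)})^2\big]}{d!}=\E[y^2],
  \qquad
  \E\big[(u_d)_j\big]=\frac{\E\big[\det X\det X^{(j)}\big]}{d!}=0.
\]
Here $M$ is the identity matrix with its $j$th diagonal entry replaced by
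$\E[y^2]$ in the first case and by $0$ in the second.
\end{proof}

\subsection{Least squares as an averaged gradient step}

We now add one example. The next result says that if we take a gradient step on
it and then forget the order in which the examples arrived, we obtain the new
least squares solution.

\begin{theorem}\label{t:step}
Let $k>d$ and $(\bar X,\bar Y)\sim P_D^k$. Let $(X,Y)$ be the same examples,
shuffled by an independent uniformly random permutation. Then for every
$\eta\in\R$,
\[
  u_k=\E\big[\,u_{k-1}+\eta\,(\bar y_k-\bar x_k^\top u_{k-1})\,\bar x_k
  \;\big|\;X,Y\,\big].
\]
\end{theorem}

\begin{proof}
Let $S$ be the set of positions to which the shuffle sends the first $d$
examples, and let $J$ be the position to which it sends the last one. The pair
$(S,J)$ is uniform subject to $J\notin S$. Given this pair, $(X,Y)$ has density
$\det(X_S)^2/(d!\det\Sigma)$ with respect to $D^k$. Put $G=X^\top X$. By Bayes'
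rule and Cauchy--Binet, as a function of $i$,
\begin{equation}\label{e:posterior}
  \Pr(J=i\mid X,Y)\ \propto\ \sum_{S\not\ni i}\det(X_S)^2
  =\det(G-x_ix_i^\top)\ \propto\ 1-x_i^\top G^{-1}x_i .
\end{equation}

Let $w_i$ be the minimum-norm least squares solution for $(X_{-i},Y_{-i})$, and
let $g_i=(y_i-x_i^\top w_i)x_i$. The vector to be averaged is $w_J+\eta g_J$.
The normal equations for $w_i$ and for $u_k$ read $X^\top(Y-Xw_i)=g_i$ and
$X^\top(Y-Xu_k)=0$. Subtracting them gives the usual leave-one-out formulas
\[
  u_k=w_i+G^{-1}g_i,\qquad\text{and hence}\qquad
  y_i-x_i^\top u_k=(1-x_i^\top G^{-1}x_i)(y_i-x_i^\top w_i).
\]
Multiply the second formula by $x_i$ and sum over $i$:
\[
  \sum_{i=1}^k(1-x_i^\top G^{-1}x_i)\,g_i=X^\top(Y-Xu_k)=0 .
\]
By \eqref{e:posterior}, this says that $\E[g_J\mid X,Y]=0$. The first formula
gives $w_J+\eta g_J=u_k+(\eta I-G^{-1})g_J$, and the claim follows because
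$u_k$ and $G$ are functions of $(X,Y)$.
\end{proof}

\section{Loss bound for the unbiased estimator}\label{s:loss}

The leverage score of a point is $l_x=x^\top\Sigma^{-1}x$, and its mean under
$\DX$ is $d$. Leverage score sampling $\Lev$ is the distribution with density
$q(x)=l_x/d$ with respect to $\DX$. We can now state the theorem of
\citet{DWH22}, with an explicit sample size.

\begin{theorem}\label{t:loss}
Let $k\ge d$. Draw $(\bar x_1,\dots,\bar x_d)\sim\VS^d$ and, independently,
$\bar x_{d+1},\dots,\bar x_k$ i.i.d.\ from $\Lev$. Draw each $\bar y_i$
independently from the conditional distribution of $y$ given $x=\bar x_i$, and
let
\[
  \wh=\operatorname*{argmin}_{w}\ \sum_{i=1}^k\frac1{l_{\bar x_i}}
  (\bar x_i^\top w-\bar y_i)^2 .
\]
Then $\E[\wh]=w^*$, and for every $\epsilon>0$,
\[
  \E[L(\wh)]\le(1+\epsilon)L^*\qquad\text{whenever}\qquad
  k\ \ge\ d+d\ln\frac d\epsilon+\frac d\epsilon .
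\]
\end{theorem}

Since $1+\ln(1/\epsilon)\le1/\epsilon$, the threshold is at most
$d\ln d+2d/\epsilon$.

\begin{proof}
\textbf{Part 1: Rescaling.}
The density $q$ vanishes only at $x=0$, which is almost surely not sampled.
Transform each example by
\[
  \tilde x=\frac{\Sigma^{-1/2}x}{\sqrt{q(x)}},\qquad
  \tilde y=\frac{y-x^\top w^*}{\sqrt{q(x)}} .
\]
Let $\widetilde D$ be the distribution of $(\tilde x,\tilde y)$ when $(x,y)$
has density $q(x)$ with respect to $D$. In second moments this density cancels
the denominators. As $\E_D[(y-x^\top w^*)x]=0$, under $\widetilde D$ we have
\begin{equation}\label{e:moments}
  \E[\tilde x\tilde x^\top]=I,\qquad \E[\tilde y\tilde x]=0,\qquad
  \E[\tilde y^2]\le L^*,\qquad \|\tilde x\|^2=\frac{l_x}{q(x)}=d .
\end{equation}
With respect to $D^k$, the sample in the theorem has density proportional to
\[
  \det(X_{[d]})^2\prod_{i=d+1}^kq(x_i)
  =\det(\Sigma)\,\det(\widetilde X_{[d]})^2\prod_{i=1}^kq(x_i),
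\]
so the transformed sample has distribution $P_{\widetilde D}^k$. Let
$u_d,\dots,u_k$ be its least squares solutions, as in Section~\ref{s:vol}. For
$u=\Sigma^{1/2}(w-w^*)$ we have
$(\tilde x^\top u-\tilde y)^2=(x^\top w-y)^2/q(x)$ and $L(w)=L^*+\|u\|^2$.
Therefore
\[
  u_k=\Sigma^{1/2}(\wh-w^*)\qquad\text{and}\qquad L(\wh)=L^*+\|u_k\|^2 .
\]
If $L^*=0$, then every $\tilde y_i$ is zero and $u_k=0$. Otherwise put
$a_j=\E\|u_j\|^2/L^*$. We must show that $\E[u_k]=0$ and $a_k\le\epsilon$.

\medskip\noindent\textbf{Part 2: Induction on the sample size.}
Lemma~\ref{l:base} gives $\E[u_d]=0$ and $a_d\le d$. Let $j>d$, and suppose
that $\E[u_{j-1}]=0$ and that $a=a_{j-1}$ is finite. The $j$th transformed
example is drawn from $\widetilde D$ independently of $u_{j-1}$. By
\eqref{e:moments}, the vector
$g=(\tilde y_j-\tilde x_j^\top u_{j-1})\tilde x_j$ satisfies
\begin{equation}\label{e:gradient}
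  \E[g\mid u_{j-1}]=-u_{j-1},\qquad
  \E\big[\|g\|^2\mid u_{j-1}\big]\le d\,\big(L^*+\|u_{j-1}\|^2\big).
\end{equation}
By Theorem~\ref{t:step}, $u_j$ is a conditional expectation of
$u_{j-1}+\eta g$. Taking means gives $\E[u_j]=0$, and Jensen's inequality gives
\begin{equation}\label{e:recursion}
  a_j\ \le\ \frac{\E\|u_{j-1}+\eta g\|^2}{L^*}
  \ \le\ a-2\eta a+\eta^2d(1+a)\ =\ a-\frac{a^2}{d(1+a)},
\end{equation}
where we chose $\eta=a/(d(1+a))$. In particular $a_j$ is finite. This completes
the induction and proves unbiasedness.

To solve the recursion, let $\Phi(t)=1/t-\ln t$ for $t>0$. This function is
convex and decreasing, with $\Phi'(t)=-(1+t)/t^2$. Suppose that $a_k>\epsilon$,
so that $d\ge a_d\ge\dots\ge a_k>\epsilon$. By convexity and
\eqref{e:recursion},
\[
  \Phi(a_j)-\Phi(a_{j-1})\ \ge\ \Phi'(a_{j-1})\,(a_j-a_{j-1})\ \ge\ \frac1d .
\]
Summing over $j=d+1,\dots,k$ gives
\[
  \frac{k-d}d\ \le\ \Phi(a_k)-\Phi(a_d)\ <\ \Phi(\epsilon)-\Phi(d)
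  \ <\ \frac1\epsilon+\ln\frac d\epsilon ,
\]
so $k$ is below the stated threshold.
\end{proof}

The gradient step is only a device of the analysis, so the estimator does not
need to know $\eta$. Exact leverage scores are not needed either.

\begin{corollary}\label{c:approx}
Let $q$ be any probability density with respect to $\DX$ such that
$l_x\le Kq(x)$ almost surely. In Theorem~\ref{t:loss}, draw the last $k-d$
points with density $q$ and use the weights $1/q(\bar x_i)$. Then
$\E[\wh]=w^*$, and $\E[L(\wh)]\le(1+\epsilon)L^*$ whenever
$k\ge d+K\ln(d/\epsilon)+K/\epsilon$.
\end{corollary}

\begin{proof}
Again $q(x)=0$ forces $x=0$, so Part~1 holds with $\|\tilde x\|^2\le K$ in
\eqref{e:moments}. In Part~2 we still have $a_d\le d$, while $K$ replaces $d$
in \eqref{e:gradient}, in \eqref{e:recursion} and in the choice of $\eta$. Each
step now increases $\Phi$ by at least $1/K$.
\end{proof}

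If $\frac12l_x\le\hat l_x\le\frac32l_x$, then $q(x)=\hat l_x/\E[\hat l_x]$
satisfies the hypothesis with $K=3d$. This recovers the extension to
approximate leverage scores in Appendix~B of \citet{DWH22}.

\section{Lower bounds}\label{s:lower}

In this section we show that both parts of the sample size in
Theorem~\ref{t:loss} are needed for this design and estimator.

\begin{theorem}\label{t:lower}
Let $k\ge d$ and $\epsilon>0$. If the estimator of Theorem~\ref{t:loss}
satisfies $\E[L(\wh)]\le(1+\epsilon)L^*$ for every $D$, then
\[
  k\ \ge\ \max\Big\{\,d+d\ln\frac d\epsilon,\ \ \frac d\epsilon\,\Big\}.
\]
\end{theorem}

\begin{proof}
First let $D$ be uniform on the $d+1$ examples $(e_1,0),\dots,(e_d,0)$ and
$(e_1+\dots+e_d,1)$, collected in a matrix $A$ and a response vector $b$. The
orthogonal complement of the column space of $A$ is spanned by
$v=(1,\dots,1,-1)^\top$. The projection onto the column space,
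$I-vv^\top/(d+1)$, has constant diagonal, so all leverage scores are equal and
$\Lev=\DX$. Every residual $r=Aw-b$ satisfies $v^\top r=1$. The optimal
residual is parallel to $v$, so its squared norm is $1/(d+1)$.

The volume sample consists of $d$ distinct examples. With probability
$(1+1/d)^{-(k-d)}\ge e^{-(k-d)/d}$, the remaining example is never drawn. In
that case $\wh$ fits the other $d$ exactly, so its residual has a single
nonzero entry, equal to $\pm1$, and $L(\wh)=(d+1)L^*$. Since $L(\wh)\ge L^*$
always, we get $\epsilon\ge d\,e^{-(k-d)/d}$, which is the first bound.

Next let $x$ be uniform on $e_1,\dots,e_d$, and let $y$ be an independent
uniform sign. Then $w^*=0$, $L(w)=1+\|w\|^2/d$, and all leverage scores are
equal. If $e_j$ is drawn $n_j$ times, then $n_j\ge1$, $\sum_jn_j=k$, and
$\wh_j$ is the mean of $n_j$ independent signs. Hence
$\epsilon\ge\frac1d\,\E\sum_j1/n_j\ge d/k$, by the inequality of arithmetic and
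harmonic means.
\end{proof}

\section{Conclusions}\label{s:conclusion}

Under volume-rescaled sampling, refitting least squares on one more example is
a conditional average of a gradient step on that example. This identity gives
both unbiasedness and the $(1+\epsilon)$ loss bound, with a sample size that is
within a factor of two of the best possible for the estimator.

\citet{DWH22} asked whether an unbiased estimator can reach the sample size
$O(d/\epsilon)$, which \citet{CP19} achieve with a biased one. We do not answer
this question. Theorem~\ref{t:lower} shows that a positive answer requires a
different design or a different estimator.

\end{document}
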